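\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tensor-Based Regression and Classification\\ with Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study tensor-based regression and classification when the covariates are only assumed to be bounded. In this setting, vector-based classification with margin $\gamma$ needs $\gamma^{-2}$ samples. We first introduce the \emph{partially transposed trace norm}, a semidefinite strengthening of the \emph{overlapped trace norm}, and bound its dual on Gaussian tensors with arbitrary covariance. We then show that it learns every $n\times\cdots\times n$ weight tensor of nuclear norm at most one, under every covariate distribution and in polynomial time, from $\tilde O(\gamma^{-4/3}+\sqrt n/\gamma)$ samples. For regression on any design of size $m$, its error is $\tilde O(m^{-3/5}+(n/m^2)^{1/3})$. The exponents do not depend on the order of the tensor. Whenever these bounds improve on vectorization, the terms involving $n$ are necessary for all learners, and the exponents $4/3$ and $3/5$ are optimal for polynomial-time learners under the standard hardness hypothesis for tensor PCA. Finally, we determine the rates of the existing norms. The overlapped trace norm can be polynomially better than the \emph{latent trace norm} and than every mode-wise unfolding, in contrast to what is known for isotropic covariates.
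\end{abstract}

\section{Introduction}

Video clips, brain images and multi-channel EEG recordings are naturally stored as \emph{tensors}. A linear predictor for such data can be learned after vectorization, and this approach has a classical guarantee that asks very little of the data. If the covariates have norm at most one and are separated with margin $\gamma$, then about $\gamma^{-2}$ samples suffice, whatever their distribution \citep{shawe98}. Tensor-based learning promises to do better when the weight tensor has \emph{low rank}. This paper asks how much better it can do, in polynomial time and under the same minimal assumption.

The usual convex regularizers for low-rank tensors are the \emph{overlapped trace norm} \citep{liu09}, the \emph{latent trace norm} \citep{tomioka13} and the \emph{scaled latent trace norm} \citep{wimalawarne14}. \citet{wimalawarne16} compared them for regression and classification. Their excess risk bounds assume covariates with independent standard Gaussian entries, and favor the latent norms when the mode dimensions are equal. Their EEG covariates are far from this model, and there the overlapped trace norm had the lowest error for most subjects.

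Related theory has also concentrated on isotropic or well-conditioned covariates \citep{raskutti19}. For a $K$-way tensor of side $n$ and bounded rank, exact recovery with the overlapped trace norm needs order $n^{K-1}$ Gaussian measurements, no fewer than with a single mode \citep{mu14,oymak15}. Other efficient methods need about $n^{K/2}$ observations \citep{barak16,han22,luo24}, and \citet{luo24} give evidence that this cannot be improved. Arbitrary distributions have been treated for covariates that reveal single entries, in matrix completion \citep{shamir14} and in the refutation of semirandom constraint satisfaction problems \citep{guruswami22}. To our knowledge, the rates for general bounded tensor covariates were not known.

In this paper, we determine these rates. We propose the \emph{partially transposed trace norm} and prove that it classifies with
\begin{equation*}
\tilde O\big(\gamma^{-4/3}+\sqrt n/\gamma\big)
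\end{equation*}
samples, for every order $K$ and every covariate distribution. For $\gamma\ge n^{-3/2}$ this is statistically optimal for the unit ball of the tensor nuclear norm. For smaller margins we prove, by a reduction from tensor principal component analysis (PCA), that no polynomial-time learner has a better exponent. This last statement is conditional on the hardness of tensor PCA; all others are unconditional. For the overlapped trace norm we show that $4/3$ is replaced by exactly $2K/(K+1)$, while the latent norms gain nothing over vectorization until $\gamma^{-2}$ exceeds $n^{K-1}$. We obtain the corresponding results for regression, and excess risk bounds for Gaussian covariates with any covariance.

The main step is a decomposition of an arbitrary Gaussian tensor into a few pieces, each of which has a spectral certificate. It is a basis-free counterpart of the splitting into heavy and light parts used by \citet{shamir14} and \citet{guruswami22}. The certificate for three-way pieces is a variant of those of \citet{hopkins15} and \citet{barak16}, who treated independent entries.

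Section~2 sets up the learning problems and the norms, and Section~3 describes the optimization. Section~4 contains the upper bounds and Section~5 the lower bounds. Section~6 concludes. All proofs are in the appendices.

\subsection*{Notation}
We fix $K\ge3$ and consider $K$-way tensors $\W\in\mathbb R^{n\times\cdots\times n}$ with $n\ge2$ and $N=n^K$ entries. Other shapes can be padded with zeros. For a set $S$ of modes, $W_{(S)}$ is the unfolding whose rows are indexed by the modes in $S$. We write $W_{(k)}$ when $S=\{k\}$ and $W_{[k]}$ when $S=\{1,\dots,k\}$. The trace, spectral and Frobenius norms are $\|\cdot\|_\tr$, $\|\cdot\|_\op$ and $\|\cdot\|_\F$, and the dual of a norm $\|\cdot\|_\star$ is $\|\cdot\|_{\star^*}$. Constants $c>0$ may depend on $K$ and change between occurrences. The symbol $\tilde O$ hides such constants and fixed powers of $\log N$.

\section{Learning with Tensor Norms}

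In this section, we state the two learning problems, recall the existing norms, and define the new one.

\subsection{Problem Formulation}
We observe $(\X_i,y_i)$, $i=1,\dots,m$, with $\|\X_i\|_\F\le1$. The true weight tensor satisfies $\|\W^0\|_\star\le1$. We omit the bias term.

In \emph{classification}, the pairs are drawn independently from any distribution with $y\in\{-1,1\}$ and $y\ip{\W^0}{\X}\ge\gamma$ almost surely, where $0<\gamma\le1$. We use the maximum margin classifier
\begin{equation}
\hat\W\in\arg\min_{\W}\|\W\|_\star\quad\text{subject to}\quad y_i\ip{\W}{\X_i}\ge\gamma\quad(i=1,\dots,m).\label{eq:cls}
\end{equation}
Its error is the probability that $y\ip{\hat\W}{\X}\le0$ on a new pair.

In \emph{regression}, the $\X_i$ are arbitrary fixed tensors and $y_i=\ip{\W^0}{\X_i}+\nu_i$ with independent standard Gaussian noise. We use
\begin{equation}
\hat\W\in\arg\min_{\|\W\|_\star\le1}\sum_{i=1}^m(y_i-\ip{\W}{\X_i})^2.\label{eq:reg}
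\end{equation}
Its error is $\frac1m\sum_i\ip{\hat\W-\W^0}{\X_i}^2$.

\subsection{Overlapped and Latent Trace Norms}
We normalize all norms to equal one on rank-one tensors of unit Frobenius norm. Matrix-based learning uses $\|W_{(S)}\|_\tr$ for one nonempty proper subset $S$ of the modes. The overlapped and latent trace norms are
\begin{equation*}
\|\W\|_{\mathrm{overlap}}=\frac1K\sum_{k=1}^K\|W_{(k)}\|_\tr,\qquad
\|\W\|_{\mathrm{latent}}=\inf_{\W^{(1)}+\cdots+\W^{(K)}=\W}\sum_{k=1}^K\|W^{(k)}_{(k)}\|_\tr .
\end{equation*}
With equal mode dimensions, the normalized scaled latent trace norm is the latent trace norm.

The largest norm with this normalization is the \emph{nuclear norm} $\|\cdot\|_\nuc$, whose unit ball is the convex hull of the unit rank-one tensors. It is NP-hard to compute \citep{friedland18}, and it serves as our benchmark. If $\W$ has multilinear rank $(r_1,\dots,r_K)$, splitting its Tucker core into fibers gives $\|\W\|_\nuc\le(\prod_kr_k/\max_kr_k)^{1/2}\|\W\|_\F$.

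\subsection{Partially Transposed Trace Norm}
Index the columns of $W_{(k)}$ by pairs $(a,c)$, where $a$ collects the modes before $k$ and $c$ the modes after $k$. The \emph{partial transpose} of a matrix $M$ indexed by such pairs is $M^\Gamma_{(a,c),(a',c')}=M_{(a,c'),(a',c)}$. Define
\begin{equation}
\tau_k(\W)=\min\left\{\frac{\tr P+\tr M}{2}\;:\;
\begin{pmatrix}P&W_{(k)}\\W_{(k)}^\top&M\end{pmatrix}\succeq0,\quad M^\Gamma\succeq0\right\}.\label{eq:tau}
\end{equation}
Without the last constraint, this is the semidefinite formula for $\|W_{(k)}\|_\tr$ \citep{recht10}. The added constraint is the separability test of \citet{peres96}. We define the partially transposed trace norm as
\begin{equation*}
\|\W\|_\pt=\max_{k}\;\max\big\{\tau_k(\W),\ \|W_{[k]}\|_\tr\big\}.
\end{equation*}

The function $\tau_k$ is convex, even and positively homogeneous. Suppose that $\W=u\otimes v\otimes w$ with unit vectors on the modes before $k$, on mode $k$, and on the modes after $k$. Then $P=vv^\top$ and $M=uu^\top\otimes ww^\top$ show that $\tau_k(\W)=1$. Hence $\|\cdot\|_\pt$ is a norm, and
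\begin{equation*}
\|\W\|_\F\le\|\W\|_{\mathrm{latent}}\le\|\W\|_{\mathrm{overlap}}\le\|\W\|_\pt\le\|\W\|_\nuc .
\end{equation*}
In particular, our guarantees for this norm apply to the whole nuclear norm ball. They also apply to tensor trains. If every $W_{[k]}$ has rank at most $r$, then for each $k$ the tensor is a sum of $r^2$ orthogonal terms $u\otimes v\otimes w$, so $\|\W\|_\pt\le r\|\W\|_\F$.

\section{Optimization}
With the partially transposed trace norm, \eqref{eq:cls} and \eqref{eq:reg} are semidefinite programs. The constraint $\|\W\|_\pt\le t$ is expressed by $3K$ semidefinite constraints of order at most $N+1$: for each $k$, the two in \eqref{eq:tau} and one for $\|W_{[k]}\|_\tr$. The unit ball lies between the Frobenius balls of radii $N^{-1/2}$ and $1$, so the ellipsoid method solves both problems to any inverse polynomial accuracy in polynomial time. This accuracy is sufficient. In classification, for example, a tensor with norm at most $2$ and training margin $\gamma/2$ obeys the bound below with $\gamma/4$ in place of $\gamma$. The norm does not depend on the covariate distribution.

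The analysis uses two bounds on the dual norm (see Appendix~A).

\begin{lem}\label{lem:dual}
For every tensor $\T$, every mode $k$ and every symmetric matrix $Z$ of order $N/n$,
\begin{equation*}
\|\T\|_{\pt^*}\le\|T_{[k]}\|_\op,\qquad
\|\T\|_{\pt^*}^2\le\|Z\|_\op+\big\|(T_{(k)}^\top T_{(k)}-Z)^\Gamma\big\|_\op .
\end{equation*}
\end{lem}

\section{Theoretical Risk Analysis}

In this section, we reduce the learning problems to one geometric quantity and then bound it for each norm.

For $d\ge1$, call a centered Gaussian tensor \emph{$d$-bounded} if the covariance of its vectorization has spectral norm at most $1$ and trace at most $d$. An example is the standard Gaussian on an arbitrary $d$-dimensional space of tensors. Define
\begin{equation*}
w_\star(d)=\sup\{\E\|\T\|_{\star^*}:\T\text{ is $d$-bounded}\}.
\end{equation*}
The isotropic theory involves only $w_\star(N)$. For general covariates, the whole function matters.

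Besides the two problems of Section~2, we consider the setting of \citet{wimalawarne16} with \emph{correlated Gaussian covariates}. There $\mathrm{vec}(\X)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$, and $y$ may depend on $\X$ in any way. The loss $l(\cdot,y)$ is $\Lambda$-Lipschitz with $\E|l(0,y)|<\infty$. The tensors $\W^0$ and $\hat\W$ minimize the risk $R(\W)=\E\,l(\ip{\W}{\X},y)$ and its empirical version over $\|\W\|_\star\le1$.

Recall that $\X_1,\dots,\X_d$ are \emph{$\gamma$-shattered} by the unit ball if there are thresholds $t_i$ such that, for every $\epsilon\in\{-1,1\}^d$, some $\W$ in the ball has $\epsilon_i(\ip{\W}{\X_i}-t_i)\ge\gamma$ for all $i$. The next lemma is proved in Appendix~B.

\begin{lem}\label{lem:red}
The following statements hold for every norm.
\begin{enumerate}
\item[(i)] If $d$ tensors of Frobenius norm at most one are $\gamma$-shattered by the unit ball, then $d\le N$ and $\gamma d\le4w_\star(d)$.
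\item[(ii)] The expected error of \eqref{eq:reg} is at most $4N/m$, and at most $4d/m+8w_\star(d)/\sqrt{md}$ for every integer $d\ge1$.
\item[(iii)] For correlated Gaussian covariates,
$\E R(\hat\W)-R(\W^0)\le\frac{2\Lambda}{\sqrt m}\sum_d\sqrt{\lambda_d}\,w_\star(d)$,
where $d$ runs over the powers of two in $[1,N]$.
\end{enumerate}
\end{lem}

We begin with the existing norms. This theorem and the next are proved in Appendix~A.

\begin{thm}\label{thm:old}
The overlapped trace norm satisfies
\begin{equation*}
w_{\mathrm{overlap}}(d)\le K(K+1)\sqrt{2\log(2N)\max\{n,\,d^{1-1/K}\}} .
\end{equation*}
Moreover, $w_{\mathrm{latent}}(d)\le2Kn^{(K-1)/2}$ and $w_\nuc(d)\le K\sqrt n$. The trace norm of an unfolding with longer side $n^j$ has $w_\star(d)\le2n^{j/2}$. All the norms of Section~2 have $w_\star(d)\le\sqrt d$.
\end{thm}

At $d=N$ the overlapped and latent bounds agree up to a logarithm. For smaller $d$ the overlapped trace norm has an advantage, because different parts of the covariance can be assigned to different modes.

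Our main theorem lowers the exponent $1-1/K$ to $1/2$ for all orders.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $K$, $n$ and $d$,
\begin{equation*}
w_\pt(d)\le CK\log^{3/2}(2N)\,\sqrt{n+\sqrt d}\;.
\end{equation*}
\end{thm}

Thus each norm satisfies $w_\star(d)^2=\tilde O(\min\{d,\,D+d^\theta\})$ with the parameters $(D,\theta)$ of Table~\ref{t:1}. In terms of these parameters, put
\begin{align*}
F_\star(\gamma)&=\min\Big\{N,\ \gamma^{-2},\ \sqrt D/\gamma+\gamma^{-\frac{2}{2-\theta}}\Big\},\\
H_\star(m)&=\min\Big\{N/m,\ m^{-1/2},\ (D/m^2)^{1/3}+m^{-\frac{2-\theta}{3-\theta}}\Big\}.
\end{align*}
In each minimum, the first two entries are the rates of vector-based learning.

\begin{table}[t]
\centering\small
\caption{Parameters of the norms. The last column gives the order of $F_\star(\gamma)$ for $K=3$ and $\gamma=n^{-3/2}$, where vectorization needs $n^3$ samples.}\label{t:1}
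\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
Norm&$D$&$\theta$&Order of third entry of $F_\star$&Example\\\hline\hline
One unfolding, longer side $n^j$&$n^j$&$0$&$n^{j/2}/\gamma$&$n^{5/2}$\\\hline
Latent, scaled latent&$n^{K-1}$&$0$&$n^{(K-1)/2}/\gamma$&$n^{5/2}$\\\hline
Overlapped&$n$&$1-1/K$&$\sqrt n/\gamma+\gamma^{-2K/(K+1)}$&$n^{9/4}$\\\hline
Partially transposed&$n$&$1/2$&$\sqrt n/\gamma+\gamma^{-4/3}$&$n^2$\\\hline
Nuclear (NP-hard)&$n$&$0$&$\sqrt n/\gamma$&$n^2$\\\hline
\end{tabular}
\end{table}

Combining the above results gives the risk bounds (see Appendix~B).

\begin{thm}\label{thm:risk}
The following statements hold for each norm in Table~\ref{t:1}.
\begin{enumerate}
\item[(i)] For every covariate distribution, with probability at least $1-\delta$, the classifier \eqref{eq:cls} has error
$\tilde O\big((F_\star(\gamma)\log^2(2m)+\log(2/\delta))/m\big)$.
\item[(ii)] For every design, the estimator \eqref{eq:reg} has expected error $\tilde O(H_\star(m))$.
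\item[(iii)] For correlated Gaussian covariates,
\begin{equation*}
\E R(\hat\W)-R(\W^0)=\tilde O\Bigg(\frac{\Lambda}{\sqrt m}\Big(\sum_{i\le D}\lambda_i+\max_i\,i^\theta\lambda_i\Big)^{1/2}\Bigg).
\end{equation*}
\end{enumerate}
\end{thm}

Ranks enter through the norm of the weight tensor. If this norm is $B$, the margin $\gamma$ in (i) becomes $\gamma/B$, and (iii) holds over the ball of radius $B$ with an extra factor $B$.

For $\Sigma=I$, the quantity under the square root in (iii) has order $n^{K-1}$ for the overlapped and latent norms, as in \citet{wimalawarne16}. For the partially transposed trace norm it has order $n^{K/2}$, and for general $\Sigma$ it is at most $\sum_{i\le n}\lambda_i+\|\Sigma\|_\F$. Vectorization gives $\tr\,\Sigma$ instead. If $\lambda_i\le\lambda_1i^{-1/2}$, the new norm attains the bound of the nuclear norm up to logarithms, regardless of the eigenvectors of $\Sigma$.

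\section{Lower Bounds}
We now show that the classification and regression rates cannot be improved. The proofs are in Appendix~C.

\subsection{Statistical Lower Bounds}

\begin{thm}\label{thm:stat}
Let $\star$ be a norm in Table~\ref{t:1} other than the partially transposed trace norm.
\begin{enumerate}
\item[(i)] If $m\le cF_\star(\gamma)$, every learner has expected error at least $1/4$ on some classification problem with $\|\W^0\|_\star\le1$.
\item[(ii)] Every estimator has expected error at least $cH_\star(m)$ on some regression problem with $\|\W^0\|_\star\le1$.
\item[(iii)] For the matrix, latent and overlapped trace norms, if $\gamma\le1/2$ and $m\le cF_\star(\gamma)$, the classifier \eqref{eq:cls} has expected error at least $1/4$ on a problem where $\W^0$ is a unit rank-one tensor.
\end{enumerate}
\end{thm}

By (iii), the differences between the first four rows of Table~\ref{t:1} occur already for rank-one weight tensors, on which all the norms agree. For example, if $K\ge6$ and $\gamma=n^{-3/2}$, every single unfolding needs order $n^3$ samples in the worst case, just like vectorization. The partially transposed trace norm needs $\tilde O(n^2)$.

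For $\gamma\ge n^{-3/2}$ we have $F_\pt(\gamma)\le2F_\nuc(\gamma)$, so the new norm is statistically optimal for the nuclear norm ball. For smaller margins, the remaining gap is computational.

\subsection{Computational Lower Bounds}
We use the following standard hypothesis about the model of \citet{richard14}.

\medskip\noindent\textbf{Tensor PCA hypothesis.}
\emph{Let $\cG$ be a standard Gaussian $K$-way tensor of side $p$, let $d=p^K$, and let $\cU$ be the outer product of $K$ independent uniform unit vectors. For every fixed $\delta>0$ and $\lambda^2=d^{1/2-\delta}$, no randomized polynomial-time algorithm distinguishes $\cG+\lambda\,\cU$ from $\cG$ with error probability tending to zero.}
\medskip

It is supported by low-degree lower bounds \citep{kunisky19} and by reductions from a hypergraph version of planted clique \citep{brennan20}. The version with a symmetric spike in the same noise reduces to this one by rotating the modes independently. As usual, algorithms may use real arithmetic and sample Gaussian variables. A learner may output any classifier that can be evaluated in polynomial time.

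\begin{thm}\label{thm:comp}
Assume the tensor PCA hypothesis, and fix $a>0$ and $0<\eta<1$. No algorithm running in time polynomial in $n$ does either of the following for all large $n$ and all problems with $\|\W^0\|_\nuc\le1$:
\begin{enumerate}
\item[(i)] in classification with $\gamma=n^{-a}$, reach expected error at most $1/10$ from at most $\min\{N,\gamma^{-4/3}\}^{1-\eta}$ samples;
\item[(ii)] in regression with $m=\lceil n^a\rceil$, reach expected error at most $\min\{N,m^{2/5}\}^{1-\eta}/m$.
\end{enumerate}
\end{thm}

Up to constants, $F_\pt$ is the larger of $F_\nuc$ and $\min\{N,\gamma^{-4/3}\}$. Likewise, $H_\pt$ is the larger of $H_\nuc$ and $\min\{N,m^{2/5}\}/m$. Hence, under the hypothesis, the partially transposed trace norm has the optimal exponent among all polynomial-time learners, in every polynomial scaling of $\gamma$ or $m$ with $n$.

\section{Conclusion and Future Work}
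We have determined the rates of tensor-based regression and classification for arbitrary bounded covariates. Combining modes, which gives no gain in order for isotropic exact recovery, gives a polynomial gain for prediction in this setting. The partially transposed trace norm gives a further gain, which is the largest possible in polynomial time if tensor PCA is hard.

Several questions remain. The hard weight tensors in Theorem~\ref{thm:comp} have small nuclear norm but large rank, so we have not determined the best polynomial-time rate for a fixed multilinear rank. The semidefinite programs are large, and we have not evaluated them experimentally. It would also be interesting to know whether an efficient online learner can make only $\tilde O(\gamma^{-4/3}+\sqrt n/\gamma)$ mistakes.

\appendix
\section*{Appendix A}
This appendix proves the bounds on dual norms.

\medskip\noindent\textit{Proof of Lemma~\ref{lem:dual}}:
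The first bound follows from $\|W_{[k]}\|_\tr\le\|\W\|_\pt$. For the second, let $\|\W\|_\pt\le1$ and take optimal $P,M$ in \eqref{eq:tau}, so that $\tr P\cdot\tr M\le1$. Positivity of the block matrix gives $W_{(k)}=P^{1/2}OM^{1/2}$ with $\|O\|_\op\le1$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\ip{\T}{\W}^2=\ip{T_{(k)}M^{1/2}}{P^{1/2}O}^2\le\tr P\cdot\ip{T_{(k)}^\top T_{(k)}}{M}.
\end{equation*}
The last inner product equals $\ip{Z}{M}+\ip{(T_{(k)}^\top T_{(k)}-Z)^\Gamma}{M^\Gamma}$. Both $M$ and $M^\Gamma$ are positive semidefinite with trace $\tr M$, which gives the claim.\QEDB

\medskip
For a centered Gaussian tensor $\T$ and a set $S$ of modes, put
\begin{equation*}
\Sigma_S=\E\,T_{(S)}T_{(S)}^\top,\qquad v_S=\|\Sigma_S\|_\op .
\end{equation*}
The empty set of modes corresponds to a one-dimensional space. Fixed orthogonal projections preserve $d$-boundedness. For a $d$-bounded $\T$ we use three facts.
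\begin{enumerate}
\item[(F1)] The $j$th largest eigenvalue of $\Sigma_S$ is at most $d/j$, because $\tr\,\Sigma_S\le d$.
\item[(F2)] If the rows of $T_{(S)}$ lie in a fixed subspace of dimension $q$, then $v_S\le q$. Indeed, for an orthonormal basis $e_1,\dots,e_q$ of that subspace and a unit vector $u$, we have $u^\top\Sigma_Su=\sum_j\E\ip{\T}{u\otimes e_j}^2\le q$.
\item[(F3)] Projecting the rows of $T_{(S)}$ onto a fixed subspace does not increase $v_S$.
\end{enumerate}
We also use the matrix Khintchine inequality \citep[Theorem~4.1.1]{tropp15}. For fixed $d_1\times d_2$ matrices $Z_i$ and independent standard Gaussians $g_i$,
\begin{equation}
\E\Big\|\sum_ig_iZ_i\Big\|_\op\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iZ_iZ_i^\top\Big\|_\op^{1/2},\Big\|\sum_iZ_i^\top Z_i\Big\|_\op^{1/2}\Big\}.\label{eq:nck}
\end{equation}
The two terms in the maximum are the spectral norms of the horizontal and vertical concatenations of the $Z_i$. In particular,
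\begin{equation}
\E\|T_{(S)}\|_\op\le\sqrt{2\log(2N)\max\{v_S,v_{S^c}\}}.\label{eq:unf}
\end{equation}
Below, ``the top $s$ eigenvectors'' means all of them if there are fewer than $s$.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:old}}:
Let $\T^0=\T$ be $d$-bounded and $s=\lfloor d^{1/K}\rfloor$. For $k=1,\dots,K$, obtain $\T^k$ from $\T^{k-1}$ by projecting mode $k$ onto the top $s$ eigenvectors of the matrix $\Sigma_{\{k\}}$ of $\T^{k-1}$. By (F1) and (F2), the difference $\T^{k-1}-\T^k$ has
\begin{equation*}
v_{\{k\}}\le d/(s+1)\le d^{1-1/K},\qquad v_{\{k\}^c}\le n .
\end{equation*}
The tensor $\T^K$ lies in a product of subspaces of dimension at most $s$. By (F2), it has $v_{\{1\}}\le s^{K-1}\le d^{1-1/K}$ and $v_{\{1\}^c}\le n$. The dual overlapped norm is at most $K$ times the spectral norm of any mode-$k$ unfolding. Applying \eqref{eq:unf} to these $K+1$ pieces proves the first bound.

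Since $\T$ has covariance at most $I$, adding a suitable independent centered Gaussian tensor turns it into a standard Gaussian tensor $\cG$. By Jensen's inequality, $\E\|\T\|_{\star^*}\le\E\|\cG\|_{\star^*}$. For unit vectors $u_k,u_k'$ we have $\|\otimes_ku_k-\otimes_ku_k'\|_\F^2\le\sum_k\|u_k-u_k'\|^2$, by repeated use of $1-xy\le(1-x)+(1-y)$ on $[-1,1]^2$. The Sudakov--Fernique inequality therefore gives $\E\|\cG\|_{\nuc^*}\le K\sqrt n$. With two factors, it gives $\E\|G_{(S)}\|_\op\le2n^{j/2}$. The dual latent norm is $\max_k\|G_{(k)}\|_\op$, which is at most the sum over $k$. Finally, every norm considered dominates the Frobenius norm, so $\E\|\T\|_{\star^*}\le\E\|\T\|_\F\le\sqrt d$.\QEDB

\medskip
The next lemma treats three-way pieces. Its proof iterates \eqref{eq:nck}, a device that goes back to \citet{haagerup93}; see also \citet{bandeira25}.

\begin{lem}\label{lem:three}
Let $A=\{1,\dots,k-1\}$, $B=\{k\}$ and $C=\{k+1,\dots,K\}$, and write $AB$ for $A\cup B$. Every centered Gaussian tensor satisfies
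\begin{equation*}
\E\|\T\|_{\pt^*}^2\le v_{AC}+12\log(2N)\max\big\{\sqrt{v_Cv_{AB}},\ v_{AB},\ v_{BC}\big\}.
\end{equation*}
\end{lem}

\noindent\textit{Proof}:
Let $T_b$ be the slice of $\T$ at index $b$ of mode $k$, viewed as a matrix with rows indexed by $A$ and columns by $C$. Define the bilinear map $Q(\T,\T')=\sum_bT_b\otimes(T_b')^\top$. The entry of $(T_{(k)}^\top T_{(k)})^\Gamma$ at $((a,c),(a',c'))$ is $\sum_b(T_b)_{ac'}(T_b)_{a'c}$. This matrix is therefore $Q(\T,\T)$ up to a permutation of columns. Lemma~\ref{lem:dual} with $Z=\Sigma_{AC}$ gives
\begin{equation*}
\E\|\T\|_{\pt^*}^2\le v_{AC}+\E\|Q(\T,\T)-\E Q(\T,\T)\|_\op .
\end{equation*}

Let $\T'$ be an independent copy of $\T$. Then $\T_\pm=(\T\pm\T')/\sqrt2$ are also independent copies, and $Q(\T,\T)-Q(\T',\T')=Q(\T_+,\T_-)+Q(\T_-,\T_+)$. By Jensen's inequality, the last expectation above is at most $2\,\E\|Q(\T,\T')\|_\op$.

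Write $T_b=\sum_{i=1}^Ng_iV_{ib}$ with fixed matrices $V_{ib}$. Then
\begin{equation*}
Q(\T,\T')=\sum_{i,j}g_ig_j'Z_{ij},\qquad Z_{ij}=\sum_bV_{ib}\otimes V_{jb}^\top .
\end{equation*}
Apply \eqref{eq:nck} in $g$, bound the maximum by a sum, and apply \eqref{eq:nck} in $g'$ to both concatenations. This gives $\E\|Q(\T,\T')\|_\op\le6\log(2N)\,\sigma$. Here $\sigma$ is the largest spectral norm of the four block matrices formed from the $Z_{ij}$ by letting each of $i$ and $j$ run horizontally or vertically.

Let $\Phi_b$ and $\Psi_b$ be the vertical and horizontal concatenations of $V_{1b},\dots,V_{Nb}$. Up to permutations of rows and columns, the four block matrices are
\begin{equation}
\sum_b\Phi_b\otimes\Psi_b^\top,\quad\sum_b\Psi_b\otimes\Phi_b^\top,\quad\sum_b\Phi_b\otimes\Phi_b^\top,\quad\sum_b\Psi_b\otimes\Psi_b^\top.\label{eq:four}
\end{equation}
We have $\sum_b\Phi_b^\top\Phi_b=\Sigma_C$. Arrange the numbers $(V_{ib})_{ac}$ with rows $(i,a)$ and columns $(b,c)$. The two Gram matrices of this array are $\sum_b\Phi_b\Phi_b^\top$ and $\Sigma_{BC}$, so $\|\sum_b\Phi_b\Phi_b^\top\|_\op=v_{BC}$. Using rows $(a,b)$ and columns $(i,c)$ instead gives $\|\sum_b\Psi_b^\top\Psi_b\|_\op=v_{AB}$.

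For any matrices $X_b,Y_b$, the sum $\sum_bX_b\otimes Y_b$ is the block row $(X_b\otimes I)_b$ times the block column $(I\otimes Y_b)_b$. Hence
\begin{equation*}
\Big\|\sum_bX_b\otimes Y_b\Big\|_\op^2\le\Big\|\sum_bX_bX_b^\top\Big\|_\op\Big\|\sum_bY_b^\top Y_b\Big\|_\op .
\end{equation*}
Exchanging the two Kronecker factors does not change the norm. The choice $(X_b,Y_b)=(\Psi_b^\top,\Phi_b)$ bounds the first matrix in \eqref{eq:four} by $\sqrt{v_{AB}v_C}$, and the second is its transpose up to this exchange. The choices $(\Phi_b,\Phi_b^\top)$ and $(\Psi_b^\top,\Psi_b)$ bound the third by $v_{BC}$ and the fourth by $v_{AB}$.\QEDB

\medskip\noindent\textit{Proof of Theorem~\ref{thm:main}}:
Let $\T$ be $d$-bounded. We may assume $d\le N$. Put $s=\lfloor\sqrt d\rfloor$. We sweep through the modes and construct $d$-bounded tensors $\T^0=\T,\T^1,\dots,\T^K=0$ with the following invariant: the columns of $T^k_{[k]}$ lie in a fixed subspace of dimension at most $s$. This holds trivially for $k=0$.

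Given $\T^{k-1}$, let $A,B,C$ be as in Lemma~\ref{lem:three}, and order the eigenvectors of its matrix $\Sigma_C$ by decreasing eigenvalue.

\emph{Three-way pieces.} For each power of two $q\le s$, let $\mathcal H^{k,q}$ be the projection of $\T^{k-1}$, on the modes $C$, onto the eigenvectors with indices from $q$ to $\min\{2q-1,s\}$. For this piece, (F1) gives $v_C\le d/q$. Fact (F2) gives $v_{AB}\le q$ and $v_{AC}\le n$. The projection acts only on $C$, so the invariant on $A$ is preserved, and (F2) also gives $v_{BC}\le s$. All three terms in the maximum of Lemma~\ref{lem:three} are thus at most $\sqrt d$, and
\begin{equation}
\E\|\mathcal H^{k,q}\|_{\pt^*}\le\big(n+12\sqrt d\log(2N)\big)^{1/2}.\label{eq:H}
\end{equation}

\emph{Matrix piece.} The remainder $\mathcal R=\T^{k-1}-\sum_q\mathcal H^{k,q}$ is a projection of $\T^{k-1}$, and it has $v_C\le d/(s+1)\le\sqrt d$. Let $\T^k$ be the projection of $\mathcal R$, on the modes $AB$, onto the top $s$ eigenvectors of the matrix $\Sigma_{AB}$ of $\mathcal R$. Then $\T^k$ satisfies the invariant. The tensor $\mathcal L^k=\mathcal R-\T^k$ has $v_{AB}\le\sqrt d$ by (F1) and $v_C\le\sqrt d$ by (F3). Lemma~\ref{lem:dual} and \eqref{eq:unf} give
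\begin{equation}
\E\|\mathcal L^k\|_{\pt^*}\le\big(2\sqrt d\log(2N)\big)^{1/2}.\label{eq:L}
\end{equation}

At $k=K$ the set $C$ is empty, so $\mathcal H^{K,1}=\T^{K-1}$ and $\T^K=0$. Therefore
\begin{equation*}
\T=\sum_{k=1}^K\Big(\mathcal L^k+\sum_q\mathcal H^{k,q}\Big).
\end{equation*}
There are at most $\log_2(2N)$ values of $q$. Summing \eqref{eq:H} and \eqref{eq:L} completes the proof.\QEDB

\section*{Appendix B}
This appendix derives the risk bounds from the bounds on $w_\star$.

\medskip\noindent\textit{Proof of Lemma~\ref{lem:red}}:
(i) Let $\W_\epsilon$ realize the sign vector $\epsilon$. Then $(\W_\epsilon-\W_{-\epsilon})/2$ lies in the unit ball and realizes $\epsilon$ with zero thresholds. Hence $\|\sum_i\alpha_i\X_i\|_{\star^*}\ge\gamma\|\alpha\|_1$ for all $\alpha\in\mathbb R^d$. In particular, the $\X_i$ are linearly independent, so $d\le N$.

Their Gram matrix has trace at most $d$. The projection $\Pi$ onto its eigenvectors with eigenvalue at most $2$ therefore has rank at least $d/2$. Take $\alpha=\Pi g$ with $g$ standard Gaussian. Then $\sum_i\alpha_i\X_i/\sqrt2$ is $d$-bounded, and
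\begin{equation*}
\sqrt2\,w_\star(d)\ge\gamma\,\E\|\Pi g\|_1=\gamma\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\gamma\sqrt{2/\pi}\;\frac d2 .
\end{equation*}
The claim follows because $2\sqrt\pi\le4$.

(ii) Let $z_i=\ip{\hat\W-\W^0}{\X_i}$. Optimality of $\hat\W$ gives $\|z\|^2\le2\nu^\top z$. Let $\Pi$ project onto the top $d$ eigenvectors of the $m\times m$ Gram matrix, and put $\T=\sum_i((I-\Pi)\nu)_i\X_i$. The covariance of $\T$ has spectral norm at most $m/d$ and trace at most $m$, so $\sqrt{d/m}\,\T$ is $d$-bounded. Since $\|\hat\W-\W^0\|_\star\le2$,
\begin{equation*}
\|z\|^2\le2\|\Pi\nu\|\|z\|+4\|\T\|_{\star^*}\le\tfrac12\|z\|^2+2\|\Pi\nu\|^2+4\|\T\|_{\star^*}.
\end{equation*}
Thus $\E\|z\|^2\le4d+8\sqrt{m/d}\,w_\star(d)$. For $d=N$ we have $\T=0$, which gives the bound $4N$.

(iii) Symmetrization and contraction bound the expected excess risk by $\frac{2\Lambda}{m}\E\|\sum_i\sigma_i\X_i\|_{\star^*}$ with Rademacher signs $\sigma_i$, as in \citet{wimalawarne16}. The tensor $m^{-1/2}\sum_i\sigma_i\X_i$ is Gaussian with covariance $\Sigma$. Split it along the eigenvectors of $\Sigma$ with indices in $[d,2d-1]$, for $d=1,2,4,\dots$. Each part is $\sqrt{\lambda_d}$ times a $d$-bounded tensor.\QEDB

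\medskip\noindent\textit{Proof of Theorem~\ref{thm:risk}}:
(i) We use the margin bound of \citet{shawe98}, in the form of \citet[Theorem~1]{bartlett98}. Let $d$ be the largest size of a set that is $\gamma/16$-shattered by a class of functions. With probability at least $1-\delta$, every function in the class with margin $\gamma$ on all $m$ samples has error $O((d\log^2(2m)+\log(2/\delta))/m)$.

Since $\W^0$ is feasible in \eqref{eq:cls}, $\hat\W$ lies in the unit ball. By Lemma~\ref{lem:red}(i), $d\le N$ and $\gamma^2d^2=\tilde O(\min\{d,D+d^\theta\})$. Solving for $d$ gives $d=\tilde O(F_\star(\gamma))$.

(ii) Lemma~\ref{lem:red}(ii) gives the entry $N/m$ directly. The choice $d=1$ gives $m^{-1/2}$, and $d=\lceil(Dm)^{1/3}+m^{1/(3-\theta)}\rceil$ gives the third entry.

(iii) Use Lemma~\ref{lem:red}(iii), together with $\lambda_d\min\{d,D+d^\theta\}\le\sum_{i\le D}\lambda_i+d^\theta\lambda_d$.\QEDB

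\section*{Appendix C}
This appendix proves the lower bounds.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:stat}}:
We first construct a set $\Omega\subset\{2,\dots,n\}^K$ of at least $cF_\star(\gamma)$ positions such that $\|\gamma\cS\|_\star\le1$ for every tensor $\cS$ with entries $\pm1$ on $\Omega$ and zero elsewhere.

Write $D=n^j$ and $n'=n-1$. A tensor supported on a set where only $j$ suitable indices vary has $\star$-norm equal to its Frobenius norm. Take $q$ disjoint sets of this kind and $\ell$ positions in each, where
\begin{equation*}
\ell=\min\{n'^{\,j},\lfloor\gamma^{-2}\rfloor\},\qquad q=\min\{n'^{\,K-j},\lfloor1/(\gamma\sqrt\ell)\rfloor\}.
\end{equation*}
Then $\|\gamma\cS\|_\star\le q\gamma\sqrt\ell\le1$ and $q\ell\ge c\min\{N,\gamma^{-2},\sqrt D/\gamma\}$. This suffices when $\theta=0$. For the overlapped trace norm, also consider a cube of side $p=\min\{n',\lfloor\gamma^{-2/(K+1)}\rfloor\}$. On it, $\|\gamma S_{(k)}\|_\tr\le\gamma\sqrt p\,p^{K/2}\le1$. Take the larger of the two sets.

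Let $\mathcal E_\omega$ denote the standard basis tensor at position $\omega$, and draw the signs $\cS$ uniformly.

(i) Let $\W^0=\gamma\cS$, $\X=\mathcal E_\omega$ and $y=\cS_\omega$, with $\omega$ uniform on $\Omega$. If $m\le|\Omega|/2$, a test position is unseen with probability at least $1/2$, and its label is then independent of the sample.

(ii) Choose $\gamma\in(0,1]$ with $F_\star(\gamma)=m\gamma^2$. Solving this equation shows that $\gamma^2$ has the same order as $H_\star(m)$. Shrink $\Omega$ so that $cm\gamma^2\le|\Omega|\le m\gamma^2$. Let $\W^0=\gamma\cS$, use each $\mathcal E_\omega$ as a covariate $J=\lfloor m/|\Omega|\rfloor$ times, and set the other covariates to zero. Since $J\gamma^2\le1/c$, the Bayes squared error for each entry is at least a constant times $\gamma^2$. These entries account for at least half of the design.

(iii) Construct $\Omega$ for $2\gamma$. Let $\W^0=\mathcal E_{(1,\dots,1)}$, let $y$ be a uniform sign, and let
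\begin{equation*}
\X=y\big(\gamma\W^0+\sqrt{1-\gamma^2}\,\cS_\omega\mathcal E_\omega\big).
\end{equation*}
For a tensor $\W$, let $w_0=\ip{\W}{\W^0}$ and let $\W'$ be its restriction to $\{2,\dots,n\}^K$. These two blocks occupy disjoint rows and columns in every unfolding, so $\|\W\|_\star\ge|w_0|+\|\W'\|_\star$. For the latent trace norm, apply this to each component.

Let $\kappa$ be the least norm of a feasible point of \eqref{eq:cls} supported on $\{2,\dots,n\}^K$. The tensor $\gamma\cS/\sqrt{1-\gamma^2}$ shows that $\kappa<1$. By scaling the constraints, every feasible $\W$ has norm at least $|w_0|+\kappa\max\{1-w_0,0\}$, which exceeds $\kappa$ unless $w_0=0$. Hence every solution has $w_0=0$. It is correct at an unseen position $\omega$ only if $\cS_\omega\hat\W_\omega>0$, which has probability at most $1/2$. We conclude as in (i).\QEDB

\medskip\noindent\textit{Proof of Theorem~\ref{thm:comp}}:
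We turn a learner into a test, following the general strategy of \citet{daniely13}. The unknown spike is hidden among many spikes that we generate ourselves. By symmetry, a learner that predicts well from their sum must often depend on the unknown one.

\emph{Parameters.} Given an instance $\mathcal Y$ of side $p$, put
\begin{equation*}
d=p^K,\qquad L=\log d,\qquad r=\lceil d^{1/2-\eta/4}\rceil,\qquad\lambda^2=d^{1/2-\eta/8}.
\end{equation*}
For (i), choose $n=\max\{p,\lceil d^{3/(4a)}\rceil\}$. Then $\gamma\le d^{-3/4}$, and the learner uses $O(d^{1-\eta})=o(r^2)$ samples. For (ii), choose $n=\max\{p,\lceil d^{5/(2a)}\rceil\}$. Then $m\ge d^{5/2}$, and $m$ times the promised error is $O(d^{1-\eta})=o(r^2)$. Tensors of side $p$ are padded with zeros before being passed to the learner. The learner and its classifier are stopped when their time bounds expire.

\emph{Cloning.} We use Gaussian cloning \citep{brennan18}. Given $\mathcal Y=\cG+\lambda\,\cU$ and a vector $c$ with $\|c\|\le\lambda$, put $v=c/\lambda$ and
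\begin{equation*}
\mathcal Y_i=v_i\mathcal Y+\sum_j\big((I-vv^\top)^{1/2}\big)_{ij}\,\cG_j
\end{equation*}
with fresh standard Gaussian tensors $\cG_j$. Then $\mathcal Y_i$ is $c_i\,\cU$ plus standard Gaussian noise, independently over $i$. Under the null hypothesis, the same holds with $\cU=0$.

We will describe a \emph{trial} that uses clones with $\|c\|^2=O(L^8r)$. It reports a spike with probability at least $1/(9L^2)$ if there is one, and with probability $e^{-\Omega(L^2)}$ otherwise. This is enough. Indeed, $L^{11}r=o(\lambda^2)$, so we can first make $\lceil L^3\rceil$ clones, each strong enough for one trial. Rotating their modes by independent uniform orthogonal matrices makes them independent instances. We run one trial on each and report a spike if any trial does. Both error probabilities then tend to zero, contrary to the hypothesis.

\emph{A symmetry argument.} Suppose that a spike $\cU_1$ is present, and draw independent copies $\cU_2,\dots,\cU_r$ from its distribution. The expected squared Frobenius distance of their $r\times r$ Gram matrix from $I$ is $r(r-1)/d=o(1)$. Hence the event $E$ that its eigenvalues lie in $[1/2,3/2]$ has probability $1-o(1)$.

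Let $\cV$ be a random tensor with $\|\cV\|_\F\le1$ that depends on the spikes only through their sum, and suppose that
\begin{equation}
\E\Big[1_E\sum_{j=1}^r\ip{\cV}{\cU_j}\Big]\ge\frac{3\sqrt r}{4L}.\label{eq:corr}
\end{equation}
On $E$ we have $\sum_j\ip{\cV}{\cU_j}^2\le2$. By exchangeability, $\xi=1_E\ip{\cV}{\cU_1}$ satisfies $\E\xi\ge3/(4L\sqrt r)$ and $\E\xi^2\le2/r$. For $x>0$ we have $\E\xi\le x+(\E\xi^2\Pr(\xi\ge x))^{1/2}$. Therefore
\begin{equation}
\Pr\Big(\ip{\cV}{\cU_1}\ge\frac1{4L\sqrt r}\Big)\ge\frac1{8L^2}.\label{eq:pz}
\end{equation}

\emph{The trial for (i).} Let $\beta=L/\sqrt r$ and $\mu=\beta\sum_j\cU_j$. For a tensor $z$, let $\mathcal D_z$ be the distribution with a uniform label $y$ and $\X=(yz+\cG)/(2\sqrt d)$. If $z$ is a known linear combination of the spikes, we can sample from $\mathcal D_z$ by drawing $y$, taking one clone, and adding the known spikes.

On $E$ we have $L^2/2\le\|\mu\|_\F^2\le3L^2/2$. The tensor $\W^0=\mu/(\beta r)$ has nuclear norm at most one. Under $\mathcal D_\mu$, except with probability $e^{-\Omega(L^2)}$, we have $\|\X\|_\F\le1$ and
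\begin{equation*}
y\ip{\W^0}{\X}=\frac{\|\mu\|_\F^2+y\ip{\mu}{\cG}}{2L\sqrt{dr}}\ge\frac{L}{8\sqrt{dr}}\ge\gamma .
\end{equation*}
A training set from $\mathcal D_\mu$, together with a test pair, is thus within total variation distance $o(1)$ of one from a valid problem. Run the learner on it to get a classifier $h$, and define $f(z)=\E_{\mathcal D_z}[y\,h(\X)]$. Then $f(0)=0$ and $\E[1_Ef(\mu)]\ge4/5-o(1)\ge3/4$.

We can write $f(z)=\E\phi(z+\cG)$ with $|\phi|\le1$. Differentiating the Gaussian density shows that $\|\nabla f\|_\F\le1$ and that the second derivative of $f$ in any unit direction is at most $2$ in absolute value. Draw $t$ uniformly from $[0,1]$. For the analysis only, put $\cV=\nabla f(t\mu)$. The mean of $\ip{\cV}{\mu}$ over $t$ is $f(\mu)$, so \eqref{eq:corr} holds. Let $\varepsilon=1/(8L\sqrt r)$. On the event in \eqref{eq:pz}, Taylor's theorem gives
\begin{equation*}
f(t\mu+\varepsilon\,\cU_1)-f(t\mu)\ge2\varepsilon^2-\varepsilon^2=\varepsilon^2 .
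\end{equation*}

The trial estimates these two values of $f$ from $\lceil L^6r^2\rceil$ fresh samples each. It reports a spike if the estimated difference is at least $\varepsilon^2/2$. By Hoeffding's inequality, both estimates are accurate to $\varepsilon^2/5$ except with probability $e^{-\Omega(L^2)}$. Under the null hypothesis, $\cU_1$ is replaced by zero and the two values coincide. The trial therefore has the required probabilities. It uses $O(L^6r^2)$ clones. Their coefficients are fixed in advance by $t$ and the labels, and are at most $2\beta$ in absolute value. Hence $\|c\|^2=O(L^8r)$.

\emph{The trial for (ii).} Let $J=\lfloor m/d\rfloor$, $\beta=\sqrt{r/J}$ and $\W^0=\beta\sum_j\cU_j$. For large $d$, $\|\W^0\|_\nuc\le r^{3/2}/\sqrt J\le1$. Use each of the $d$ basis tensors as a covariate $J$ times, and set the other covariates to zero. The informative responses form $J$ independent copies of $\W^0+\cG$. We generate them from clones with total squared coefficient $J\beta^2=r$.

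Let $\hat\W$ be the output of the estimator, restricted to the $d$ positions. Its guarantee is $J\,\E\|\hat\W-\W^0\|_\F^2=o(r^2)$. Equivalently, $\Delta=\hat\W/\beta-\sum_j\cU_j$ satisfies $\E\|\Delta\|_\F^2=o(r)$. Put $\cV=\hat\W/\|\hat\W\|_\F$, with $\cV=0$ if $\hat\W=0$. On $E$,
\begin{equation*}
\sum_j\ip{\cV}{\cU_j}\ge\Big\|\sum_j\cU_j\Big\|_\F-2\|\Delta\|_\F\ge\sqrt{r/2}-2\|\Delta\|_\F,
\end{equation*}
so \eqref{eq:corr} holds. Take one more clone $\mathcal Y'$ with coefficient $8L^2\sqrt r$, and report a spike if $\ip{\cV}{\mathcal Y'}\ge L$. Conditionally on $\cV$ and the spikes, this statistic is Gaussian with variance at most one. Its mean is at least $2L$ on the event in \eqref{eq:pz}, and zero under the null hypothesis. This trial has the required probabilities and $\|c\|^2=O(L^4r)$.\QEDB

\begin{thebibliography}{99}\small

\bibitem[Bandeira et~al.(2025)]{bandeira25}
Bandeira, A.~S., Lucca, K., Nizi\'c-Nikolac, P., and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. In \emph{Symposium on Theory of Computing}.

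\bibitem[Barak and Moitra(2016)]{barak16}
Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In \emph{Conference on Learning Theory}.

\bibitem[Bartlett(1998)]{bartlett98}
Bartlett, P.~L. (1998). The sample complexity of pattern classification with neural networks. \emph{IEEE Transactions on Information Theory}, 44(2):525--536.

\bibitem[Brennan and Bresler(2020)]{brennan20}
Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In \emph{Conference on Learning Theory}.

\bibitem[Brennan et~al.(2018)]{brennan18}
Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{Conference on Learning Theory}.

\bibitem[Daniely et~al.(2013)]{daniely13}
Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In \emph{Advances in Neural Information Processing Systems 26}.

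\bibitem[Friedland and Lim(2018)]{friedland18}
Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. \emph{Mathematics of Computation}, 87:1255--1281.

\bibitem[Guruswami et~al.(2022)]{guruswami22}
Guruswami, V., Kothari, P.~K., and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In \emph{Symposium on Theory of Computing}.

\bibitem[Haagerup and Pisier(1993)]{haagerup93}
Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Mathematical Journal}, 71(3):889--925.

\bibitem[Han et~al.(2022)]{han22}
Han, R., Willett, R., and Zhang, A.~R. (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Annals of Statistics}, 50(1):1--29.

\bibitem[Hopkins et~al.(2015)]{hopkins15}
Hopkins, S.~B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. In \emph{Conference on Learning Theory}.

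\bibitem[Kunisky et~al.(2019)]{kunisky19}
Kunisky, D., Wein, A.~S., and Bandeira, A.~S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Liu et~al.(2009)]{liu09}
Liu, J., Musialski, P., Wonka, P., and Ye, J. (2009). Tensor completion for estimating missing values in visual data. In \emph{International Conference on Computer Vision}.

\bibitem[Luo and Zhang(2024)]{luo24}
Luo, Y. and Zhang, A.~R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. \emph{Annals of Statistics}, 52(6). arXiv:2206.08756.

\bibitem[Mu et~al.(2014)]{mu14}
Mu, C., Huang, B., Wright, J., and Goldfarb, D. (2014). Square deal: lower bounds and improved relaxations for tensor recovery. In \emph{International Conference on Machine Learning}.

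\bibitem[Oymak et~al.(2015)]{oymak15}
Oymak, S., Jalali, A., Fazel, M., Eldar, Y.~C., and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Transactions on Information Theory}, 61(5):2886--2908.

\bibitem[Peres(1996)]{peres96}
Peres, A. (1996). Separability criterion for density matrices. \emph{Physical Review Letters}, 77(8):1413--1415.

\bibitem[Raskutti et~al.(2019)]{raskutti19}
Raskutti, G., Yuan, M., and Chen, H. (2019). Convex regularization for high-dimensional multiresponse tensor regression. \emph{Annals of Statistics}, 47(3):1554--1584.

\bibitem[Recht et~al.(2010)]{recht10}
Recht, B., Fazel, M., and Parrilo, P. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3):471--501.

\bibitem[Richard and Montanari(2014)]{richard14}
Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. In \emph{Advances in Neural Information Processing Systems 27}.

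\bibitem[Shamir and Shalev-Shwartz(2014)]{shamir14}
Shamir, O. and Shalev-Shwartz, S. (2014). Matrix completion with the trace norm: learning, bounding, and transducing. \emph{Journal of Machine Learning Research}, 15:3401--3423.

\bibitem[Shawe-Taylor et~al.(1998)]{shawe98}
Shawe-Taylor, J., Bartlett, P.~L., Williamson, R.~C., and Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. \emph{IEEE Transactions on Information Theory}, 44(5):1926--1940.

\bibitem[Tomioka and Suzuki(2013)]{tomioka13}
Tomioka, R. and Suzuki, T. (2013). Convex tensor decomposition via structured Schatten norm regularization. In \emph{Advances in Neural Information Processing Systems 26}.

\bibitem[Tropp(2015)]{tropp15}
Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230.

\bibitem[Wimalawarne et~al.(2014)]{wimalawarne14}
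Wimalawarne, K., Sugiyama, M., and Tomioka, R. (2014). Multitask learning meets tensor factorization: task imputation via convex optimization. In \emph{Advances in Neural Information Processing Systems 27}.

\bibitem[Wimalawarne et~al.(2016)]{wimalawarne16}
Wimalawarne, K., Tomioka, R., and Sugiyama, M. (2016). Theoretical and experimental analyses of tensor-based regression and classification. \emph{Neural Computation}, 28(4):686--715. arXiv:1509.01770.

\end{thebibliography}

\end{document}
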